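# Exact Epistemic Bellman Operators: Which Priors and Likelihoods Give a Contraction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian value learning alternates between inferring a posterior given target values and drawing new targets from that posterior. Van der Vaart, Spaan and Yorke-Smith proved that this process is a Wasserstein contraction when the posterior is a contractive function of the targets plus independent noise. Exact posteriors generally do not have that form. We remove the assumption and determine precisely when the conclusion survives. For a prior that is not a point mass, the exact update is a contraction for every data set and discount factor if and only if the density of the temporal difference error is log-concave and the prior is diagonally dominant. For a smooth prior, this means that the Hessian of its negative log-density is diagonally dominant everywhere. No regularity of the prior is assumed, so the result also covers priors induced by linear models and neural networks. We further obtain a sharp data-dependent rate, and convergence in total variation from every initial distribution.

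## 1 Introduction

A reinforcement learning (RL) agent that knows which of its value estimates are unreliable can direct its exploration accordingly. Many model-free algorithms therefore maintain an approximate posterior over Q-values [3, 4, 5]. The labels in this inference problem are computed from target values, which themselves come from an earlier posterior. It is not evident that such a loop settles on any distribution.

Van der Vaart, Spaan and Yorke-Smith [1] formalized the loop as the Epistemic Bellman Operator (EBO). Their main theorem states that the EBO is a Wasserstein contraction, provided that the Q-values given targets $q'$ are distributed as $B(q')+\epsilon$, with $B$ a contraction and $\epsilon$ independent of $q'$.

This is an assumption on the outcome of inference, whereas the designer of an algorithm chooses a prior and a likelihood. It holds for independent normal priors with a normal likelihood, but generally fails otherwise. The gap matters: the same authors later found that normal priors and likelihoods are misspecified on common benchmarks, and called for better ones [2]. We determine which choices keep the guarantee.

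Our contributions are the following:

- We prove that the EBO of the exact posterior is a $\gamma$-contraction in $W_p$, for all $p\in[1,\infty]$, when the likelihood is log-concave and the prior is diagonally dominant. The theorem of [1] is a limiting case.
- We prove that both conditions are necessary. For any other likelihood and prior, point masses excepted, some data set and discount factor make the EBO strictly increase a distance in every $W_p$.
- We give a sharp rate in terms of visit counts and curvature, and show that the iterates converge in total variation to a unique fixed point.
- We apply the characterization to function approximation. Among locally Lipschitz models with fewer parameters than state-action pairs, only aggregation, up to signs and offsets, can have the guarantee.

## 2 Background

### 2.1 Markov Decision Processes

Consider a Markov Decision Process with finite state space $\mathcal S$, finite action space $\mathcal A$ and discount factor $0\le\gamma<1$. We number the state-action pairs $1,\dots,d$, so that a Q-function is a vector in $\mathbb R^d$. Throughout, $\|\cdot\|$ is the maximum norm, and Lipschitz constants refer to it.

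For $p\in[1,\infty]$, the Wasserstein distance $W_p(P,\tilde P)\in[0,\infty]$ is the infimum of the $L^p$ norm of $\|Q-\tilde Q\|$ over all couplings of $Q\sim P$ and $\tilde Q\sim\tilde P$. We write $\varphi_t$ for the density of $\mathcal N(0,t)$.

### 2.2 Model-free Reinforcement Learning

A data set is a finite list of transitions $(x_j,r_j,s'_j)$, $j=1,\dots,n$, each consisting of a state-action pair, a real reward and a successor state. Rewards may differ between visits to the same pair. Let $n_i$ be the number of visits to pair $i$. Given target Q-values $q'$, the *one-step targets* are

$$Y_j(q')=r_j+\gamma G(q',s'_j),\tag{1}$$

where $G(q',s)$ is either $\max_a q'(s,a)$, or $\sum_a\pi(a|s)q'(s,a)$ for a fixed policy $\pi$.

More generally, a *target map* is any $\gamma$-Lipschitz map $Y:\mathbb R^d\to\mathbb R^n$. It may be random, as when rewards are perturbed, provided that every realization is $\gamma$-Lipschitz.

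### 2.3 Bayesian Value Learning

A *prior* is any Borel probability measure $\mu$ on $\mathbb R^d$. A *likelihood* is a density $f=e^{-\ell}$ for the temporal difference error. We assume that $f$ is positive and continuous, with $f(u)=O(1/|u|)$ as $|u|\to\infty$. The tail condition holds for every density with eventually monotone tails. For targets $y\in\mathbb R^n$, Bayes' rule gives

$$\Pi_y(dq)\ \propto\ \prod_{j=1}^n f(q_{x_j}-y_j)\,\mu(dq).\tag{2}$$

This is well defined because $f$ is positive and bounded.

For a conditional distribution $p(\cdot|q')$, the EBO of [1] sends $P$ to $\int p(\cdot|q')\,P(dq')$. Theorem 4.2 of [1] states that if $p(\cdot|q')=\mathrm{Law}(B(q')+\epsilon)$, with $B$ a $\gamma$-contraction and $\epsilon$ independent of $q'$, then the EBO is a $\gamma$-contraction in $W_p$ for $p\in[1,\infty)$.

## 3 Problem Statement

The posterior (2) can violate either part of that hypothesis.

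### 3.1 Problems with Additive Noise

Additive noise means that the distributions $\Pi_y$ are translates of one another. This already fails for a single Q-value with a uniform prior on $[0,1]$ and a normal likelihood, since the posteriors then differ but have the same support. In general the targets change the shape of the posterior as well as its location, so there is no common noise term to cancel.

### 3.2 Is a Normal Model Safe?

Normal models do have additive noise, but their mean need not be a contraction. The following example adapts a counterexample of Tsitsiklis and Van Roy [7]. Take two states, one action, $\gamma=0.9$, $f=\varphi_1$, and a centred normal prior with covariance and precision

$$\Sigma=\begin{pmatrix}1&2\\2&5\end{pmatrix},\qquad \Sigma^{-1}=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.$$

Let the data be three transitions from state 1 to state 2 with reward zero. Given $q'$, the posterior of $q_2$ is $\mathcal N(1.35\,q'_2,\,2)$. After $k$ updates, $q_2$ contains an independent normal summand of variance at least $2k$. All mass therefore leaves every bounded set, and there is no fixed point.

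Even strong log-concavity of both prior and likelihood is thus insufficient. The cause, as we show next, is the second row of $\Sigma^{-1}$.

## 4 Exact Epistemic Bellman Operators

**Definition 4.1 (Exact EBO).** For a prior, a likelihood, a data set and a target map $Y$, the exact EBO is

$$\mathcal BP=\mathbb E\big[\Pi_{Y(Q')}\big],\qquad Q'\sim P\text{ independent of }Y.\tag{3}$$

For a symmetric matrix $H$, define the margin of row $i$ as

$$\Delta_i(H)=H_{ii}-\sum_{k\ne i}|H_{ik}|.\tag{4}$$

We call $H$ diagonally dominant if all its margins are nonnegative.

**Definition 4.2 (Diagonally dominant prior).** A prior is *diagonally dominant* if it is a weak limit of probability densities $e^{-U}$, with $U\in C^2(\mathbb R^d)$ and $\nabla^2U(q)$ diagonally dominant for all $q$.

Taking limits admits kinks, hard constraints and tied values. We can now state the main result. All proofs are in Appendix A.

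**Theorem 4.3 (Contraction).** *Let $|\mathcal S|\ge2$, let $f$ be a likelihood, and let $\mu$ be any prior other than a point mass. Fix either choice of $G$ in (1). The following are equivalent.*

*(a) $f$ is log-concave and $\mu$ is diagonally dominant.*

*(b) For every data set there is a random 1-Lipschitz map $\Phi:\mathbb R^n\to\mathbb R^d$ such that $\Phi(y)\sim\Pi_y$ for all $y$.*

*(c) For every data set, discount factor $\gamma$, target map and $p\in[1,\infty]$,*

$$W_p(\mathcal BP,\mathcal B\tilde P)\le\gamma\,W_p(P,\tilde P)\qquad\text{for all }P,\tilde P.\tag{5}$$

*(d) For every data set and $\gamma\in(0,1)$, the exact EBO with one-step targets satisfies $W_1(\mathcal B\delta_q,\mathcal B\delta_{\tilde q})\le\|q-\tilde q\|$ for all $q,\tilde q$.*

Since $W_1\le W_p$, there is no intermediate case. A model either contracts at rate $\gamma$ on all problems, or on some problem it moves two point masses strictly further apart in every $W_p$. If $|\mathcal S|\ge5$, then (d) can be restricted to data sets with deterministic rewards (Remark A.6).

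The theorem of [1] follows from (c). Take one transition per pair, $Y(q')=B(q')+\epsilon$, a standard normal prior and $f=\varphi_t$. As $t\to0$ we have $\Pi_y\to\delta_y$, so $\mathcal BP\to\mathrm{Law}(B(Q')+\epsilon)$ weakly. Inequality (5) passes to the limit by lower semicontinuity of $W_p$.

Normal, Laplace, Huber, logistic and Gumbel likelihoods are log-concave, while Student likelihoods are not. The condition on the prior can be checked as follows.

**Proposition 4.4 (Recognizing dominant priors).**

1. *Let $e^{-U_t}$ be the density of $\mu*\mathcal N(0,tI)$. Then $\mu$ is diagonally dominant if and only if $\nabla^2U_t(q)$ is diagonally dominant for all $q$ and all $t>0$.*
2. *A density $e^{-U}$ with $U\in C^2(\mathbb R^d)$ is diagonally dominant if and only if $\nabla^2U(q)$ is diagonally dominant for all $q$. For a nondegenerate normal prior, this matrix is the precision.*
3. *A probability density $e^{-U}$ is diagonally dominant if, for convex functions $\phi_i,\phi_{ik},\psi_{ik}:\mathbb R\to\mathbb R$,*
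$$U(q)=\sum_i\phi_i(q_i)+\sum_{i<k}\phi_{ik}(q_i-q_k)+\sum_{i<k}\psi_{ik}(q_i+q_k).$$

Part 3 includes independent Laplace priors and total variation priors on a graph of states. Uniform priors on boxes are limits of this form.

For a given data set, the margins also control the rate. The next result does not assume condition (a).

**Theorem 4.5 (Rate).** *Let $\mu$ have density $e^{-U}$, let $U$ and $\ell$ be $C^2$, and let $\lambda_i\in\mathbb R$ satisfy $\Delta_i(\nabla^2U(q))\ge\lambda_i$ for all $q$. Suppose $\kappa>0$ is such that*

$$n_i|\ell''(u)|\le\kappa\big(\lambda_i+n_i\ell''(u)\big)\qquad\text{for all }i\text{ and }u.\tag{6}$$

*Then there is a random $\kappa$-Lipschitz map $\Phi$ with $\Phi(y)\sim\Pi_y$ for all $y$, and (5) holds with $\gamma\kappa$ in place of $\gamma$.*

For $f=\varphi_{\sigma^2}$, provided the denominators are positive, we may take

$$\kappa=\max_i\frac{n_i}{n_i+\sigma^2\lambda_i}.\tag{7}$$

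Positive margins then give a rate strictly below $\gamma$. Negative margins can be offset by data: the operator contracts once $(1-\gamma)n_i>-\sigma^2\lambda_i$ for all $i$. Section 6 shows that (7) is sharp.

The map $\Phi$ couples the posteriors for all targets at once. This gives convergence even when the initial distribution has no moments.

**Theorem 4.6 (Fixed point of $\mathcal B$).** *Let $Y$ be deterministic. Assume either condition (a), and set $\beta=\gamma$, or the hypotheses of Theorem 4.5 with $\beta=\gamma\kappa<1$. Then $\mathcal B$ has exactly one fixed point $P^*$ among all probability distributions, and $P^*$ has finite moments of every order. For every $P$, we have $\mathcal B^kP\to P^*$ in total variation, and $W_p(\mathcal B^kP,P^*)\le\beta^kW_p(P,P^*)$ for all $p\in[1,\infty]$.*

## 5 Function Approximation

Suppose that inference is performed over the parameters of a model $Q_\theta$. The likelihood and the targets depend on the parameters only through the Q-values. The posterior of $Q_\theta$ is therefore (2), where $\mu$ is the prior law of $Q_\theta$. This measure is usually singular, which Theorem 4.3 permits.

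**Theorem 5.1 (Aggregation).** *Let $|\mathcal S|\ge2$, let $\theta\mapsto Q_\theta$ be locally Lipschitz from $\mathbb R^k$ to $\mathbb R^d$, and give $\theta$ any prior. Suppose that condition (d) holds for some likelihood. Then there are constants $c_i$ and a set $J$ of at most $k$ pairs such that, for each pair $i$, one of the identities*

$$Q_\theta(i)=c_i,\qquad Q_\theta(i)=c_i+Q_\theta(j),\qquad Q_\theta(i)=c_i-Q_\theta(j)\qquad(j\in J)$$

*holds almost surely under the prior.*

A linear model or ReLU network with $k<d$ that generalizes in any other way thus loses the guarantee, whatever the likelihood.

## 6 Case Studies

**Independent normal priors.** Let the prior precisions be $\lambda_i$, let $f=\varphi_{\sigma^2}$, and use one-step targets. Adding a constant $c$ to $q'$ translates coordinate $i$ of the posterior by $\gamma c\,n_i/(n_i+\sigma^2\lambda_i)$. The rate $\gamma\kappa$ given by (7) is therefore attained in every $W_p$.

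**Correlated normal priors.** Let the precision matrix be $\Lambda$, put $\lambda=\min_i\Delta_i(\Lambda)$, keep $f=\varphi_{\sigma^2}$, and visit every pair $N$ times. Up to a constant, the posterior mean is $M=(I+\sigma^2\Lambda/N)^{-1}$ times the vector of average targets. The largest absolute row sum of $M$ is $1-\sigma^2\lambda/N+O(N^{-2})$. So (7) is sharp to first order for margins of either sign.

If $\lambda<0$ and $N$ is large, some row $i$ has absolute sum $L>1$. Choose $\gamma\in(1/L,1)$ and $Y_j(q')=\gamma\,\mathrm{sign}(M_{ix_j})\,q'_i$. Each update multiplies coordinate $i$ by $\gamma L>1$ and adds independent normal noise, so there is no fixed point, as in Section 3.2. For nondegenerate normal models, diagonal dominance is thus equivalent to the mere existence of a fixed point for all data sets, discount factors and target maps.

**Cauchy likelihood.** By Theorem 4.3, no prior other than a point mass gives a contraction on all problems. However, the standard Cauchy density has $\ell''\ge-1/4$. If $\lambda_i>(1+\gamma)n_i/4$ for all $i$, then (6) holds with $\kappa=\max\{1,\max_i n_i/(4\lambda_i-n_i)\}$, and $\gamma\kappa<1$.

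## 7 Related work

The closest work is [1], which introduced the operator and proved contraction under additive noise. Fellows et al. [6] study posteriors over Bellman operators as the amount of data grows. More recent contraction results for frozen targets give sufficient conditions in other settings. Settai et al. [10] treat mean-field temporal difference learning under sufficiently strong entropy regularization. Van der Werf et al. [11] assume that sensitivity to the target is small relative to the contraction of the inner solver. For point estimates, Gordon [8] showed that nonexpansive fitting preserves the convergence of value iteration. Condition (b) is a distributional version of his requirement.

Dolera and Mainini [12] bound Wasserstein Lipschitz constants of posteriors using Poincaré constants and Fisher information. Khudiakova, Maas and Pedrotti [13] give Euclidean $W_\infty$ bounds for perturbations of strongly log-concave measures. Converting Euclidean bounds to the maximum norm introduces factors that grow with the dimension, whereas contraction at every discount factor needs the constant one.

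Diagonal dominance is a familiar sufficient condition for stability. Formula (7) is a nonlinear relative of Varah's matrix bound [17], and Cui, Liu and Tong [14] use uniformly dominant Hessians to control marginals. Otto and Reznikoff [15] propagate Hessian bounds through marginalization, and Funaki and Spohn [16] couple Gibbs measures with convex difference potentials. To our knowledge, the equivalence in Theorem 4.3, and in particular necessity for an arbitrary prior and likelihood, is new.

Several of our tools are classical. The map $\Phi$ is the Knothe–Rosenblatt construction [18], and Lemma A.1 resembles the transport proof of Prékopa's theorem. That proof, and the link between log-concavity and monotone likelihood ratios, are reviewed in [19]. Lemma A.2 is an approximate form of Stein's integration by parts, and Lemma A.5 rests on Tweedie's formula [20]. Theorem 4.6 uses backward iteration of random maps [9].

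## 8 Conclusion

We have characterized the priors and likelihoods for which exact posterior inference, interleaved with target updates, is a contraction on all problems. The likelihood must be log-concave and the prior diagonally dominant. Under these conditions a finite data set defines a unique limiting distribution, with no need for conjugacy or additive noise.

The characterization concerns exact inference, the maximum norm and the worst case over data sets. Other models can still converge on particular data, as Theorem 4.5 shows. Outside normal models we have not shown that loss of contraction forces divergence, and characterizing convergence without contraction remains open.

## A Proofs

We use the following standard facts on log-concavity [19, 21].

- A probability measure is log-concave if and only if it has a log-concave density on the affine hull of its support.
- Log-concave probability measures are closed under linear images and weak limits.
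- A log-concave probability density is bounded by $Ce^{-c\|q\|}$ for some $C,c>0$. Integrating out variables gives a log-concave function (Prékopa's theorem).

A diagonally dominant matrix is positive semidefinite by Gershgorin's theorem. Hence diagonally dominant priors are log-concave.

From [22, Chapters 1, 4 and 6] we use the gluing lemma, lower semicontinuity of $W_p$ under weak convergence, and joint convexity of $W_1$ under mixtures. We also use that weak convergence together with convergence of first absolute moments implies convergence in $W_1$.

Finally, suppose that two probability densities on $\mathbb R$ satisfy

$$a(u_1)\,b(u_2)\le a(u_2)\,b(u_1)\qquad\text{for all }u_1\le u_2.\tag{8}$$

Integrating over $u_1\le u<u_2$ gives $\int_{-\infty}^u a\le\int_{-\infty}^u b$. So each quantile of $b$ is at most the corresponding quantile of $a$.

### A.1 Sufficiency

Let $K_i=\{v:v_i=\|v\|\}$. Call a positive Borel function $w$ on a Euclidean space *$i$-dominant* if

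$$w(z+v+\tau e_i)\,w(z)\le w(z+v)\,w(z+\tau e_i)\qquad\text{for all }z,\ v\in K_i,\ \tau\ge0.\tag{9}$$

This property is preserved by products and by positive pointwise limits.

If $w=e^{-V}$ with $V\in C^2$, then (9) says that

$$\int_0^\tau\!\!\int_0^1\big(\nabla^2V(z+t_1v+t_2e_i)\,v\big)_i\,dt_1\,dt_2\ge0.$$

The minimum of $(Hv)_i$ over unit vectors $v\in K_i$ is $\Delta_i(H)$. Hence $e^{-V}$ is $i$-dominant if and only if $\Delta_i(\nabla^2V)\ge0$ everywhere.

**Lemma A.1.** *Let $w(q,y)$ on $\mathbb R^d\times\mathbb R^n$ be $i$-dominant for $i=1,\dots,d$. Suppose that $w(\cdot,y)$ is log-concave and integrable for each $y$. Then there is a random 1-Lipschitz map $\Phi$ such that $\Phi(y)$ has density proportional to $w(\cdot,y)$ for each $y$.*

*Proof.* We use induction on $d$, the case $d=0$ being empty. Write $w(u,z)$, where $u=q_d$ and $z=(q_1,\dots,q_{d-1},y)$. The marginal $\bar w(z)=\int w(u,z)\,du$ is positive and finite. It is log-concave and integrable in $(q_1,\dots,q_{d-1})$. Let $F_z^{-1}$ be the quantile function of $w(\cdot,z)/\bar w(z)$. Put $X_z=F_z^{-1}(\omega)$, using one uniform variable $\omega$ for all $z$.

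Fix $z,\tilde z$ and let $\delta=\|z-\tilde z\|$. The vector $(\delta,\tilde z-z)$ lies in the cone of the coordinate $u$. So (9) gives (8) for $a\propto w(\cdot,z)$ and $b\propto w(\cdot+\delta,\tilde z)$, and hence $X_{\tilde z}-\delta\le X_z$. By symmetry, for every $\omega$,

$$|X_z-X_{\tilde z}|\le\|z-\tilde z\|.\tag{10}$$

Next we show that $\bar w$ is $i$-dominant for $i<d$. For $\tau\ge0$ let $R(u,z)=w(u,z+\tau e_i)/w(u,z)$. By (9), $R$ does not increase when a vector of the cone of coordinate $i$ is added to its argument. If $v$ is a vector in $z$-space with $v_i=\|v\|$, then $(X_{z+v}-X_z,\,v)$ lies in that cone by (10). Therefore

$$\frac{\bar w(z+v+\tau e_i)}{\bar w(z+v)}=\mathbb E\,R(X_{z+v},z+v)\le\mathbb E\,R(X_z,z)=\frac{\bar w(z+\tau e_i)}{\bar w(z)}.$$

The induction hypothesis now gives a map $\bar\Phi$ for $\bar w$, which we take independent of $\omega$. Set $\Phi(y)=\big(\bar\Phi(y),X_{(\bar\Phi(y),y)}\big)$. This has the required law, and it is 1-Lipschitz by (10). □

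*Proof of Theorem 4.3, (a) ⇒ (b).* First let $\mu$ have density $e^{-U}$, with $U\in C^2$ and $\nabla^2U$ diagonally dominant. Put

$$w(q,y)=e^{-U(q)}\prod_j f(q_{x_j}-y_j).$$

Fix $i\le d$. The factor $e^{-U}$ is $i$-dominant by the Hessian criterion. A factor with $x_j\ne i$ satisfies (9) with equality. If $x_j=i$, adding $v\in K_i$ to $(q,y)$ increases $u=q_i-y_j$ by some $c\ge0$. Then (9) reads $f(u+c+\tau)f(u)\le f(u+c)f(u+\tau)$, which holds by log-concavity. Also $w(\cdot,y)$ is log-concave and integrable, so Lemma A.1 applies.

In general, let $\mu_m\to\mu$ weakly with $\mu_m$ as above, and let $\Phi_m$ be the corresponding maps. Since $f$ is positive, bounded and continuous, $\mathrm{Law}(\Phi_m(y))\to\Pi_y$ weakly for each $y$. The maps are 1-Lipschitz and the variables $\Phi_m(0)$ are tight. By the Arzelà–Ascoli theorem, the laws of $\Phi_m$ are tight on $C(\mathbb R^n,\mathbb R^d)$ with locally uniform convergence. Any subsequential limit is supported on the closed set of 1-Lipschitz maps, and has marginal $\Pi_y$ at each $y$. □

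This implication does not use the assumptions that $|\mathcal S|\ge2$ and that $\mu$ is not a point mass.

*Proof of Theorem 4.3, (b) ⇒ (c) ⇒ (d).* Take a coupling $(Q,\tilde Q)$ of $P$ and $\tilde P$, with $(Q,\tilde Q)$, $Y$ and $\Phi$ independent. Then $\Phi(Y(Q))\sim\mathcal BP$ and $\Phi(Y(\tilde Q))\sim\mathcal B\tilde P$. Their distance is at most $\gamma\|Q-\tilde Q\|$ almost surely. Taking $L^p$ norms and the infimum over couplings proves (c). Condition (d) follows from the case $p=1$. □

### A.2 Necessity

Normal likelihoods reveal the Hessian of a smoothed prior, but condition (d) only concerns $f$. We therefore build narrow kernels from $f$ and exchange them for normal kernels, one coordinate at a time.

**Lemma A.2.** *Let $u_1^*$ and $u_2^*$ be the smallest and largest maximizers of $f$. For each integer $m\ge2$ there is $c_m\in\mathbb R$ such that the density*

$$\rho_m(u)\ \propto\ f(u+c_m+u_1^*)^m\,f(u+c_m+u_2^*)^m$$

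*has mean zero and finite variance $\sigma_m^2>0$, and $|u|\rho_m(u)$ is bounded. Moreover $\sigma_m\to0$. If $\xi_m\sim\rho_m$ and $\phi\in C_c^\infty(\mathbb R)$, then*

$$-\sigma_m^{-2}\,\mathbb E\big[\xi_m\,\phi(u-\xi_m)\big]\to\phi'(u)\qquad\text{uniformly in }u.\tag{11}$$

*Proof.* Let $h(u)=f(u+u_1^*)f(u+u_2^*)/(\max f)^2$. Then $h(0)=1$, $0<h<1$ elsewhere, and $h(u)=O(u^{-2})$. Put $N_m=\int h^m$, and let $c_m$ and $\sigma_m^2$ be the mean and variance of $h^m/N_m$. The claims for fixed $m$ follow.

Fix $\varepsilon>0$ and let $\vartheta_1=\sup_{|u|\ge\varepsilon}h(u)<1$. Choose $\vartheta_2\in(\vartheta_1,1)$ and $r>0$ with $h\ge\vartheta_2$ on $[-r,r]$. Since $(1+u^2)h^2$ is integrable,

$$\int_{|u|\ge\varepsilon}(1+u^2)h^m\,du\le C\vartheta_1^m.$$

On the other hand,

$$N_m\ge2r\vartheta_2^m,\qquad N_m\sigma_m^2\ge\vartheta_2^m\int_{-r}^r(u-c_m)^2\,du\ge\tfrac23r^3\vartheta_2^m.$$

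The bound on $N_m$ gives $\limsup(c_m^2+\sigma_m^2)\le\varepsilon^2$. As $\varepsilon$ is arbitrary, $c_m\to0$ and $\sigma_m\to0$. The bound on $N_m\sigma_m^2$ then gives $\sigma_m^{-2}\mathbb E[\xi_m^2;|\xi_m|>2\varepsilon]\to0$. Consequently

$$\sigma_m^{-2}\,\mathbb E\big[\xi_m^2\min(1,|\xi_m|)\big]\to0.$$

Now (11) follows from $\mathbb E\xi_m=0$ and the Taylor bound $|\phi(u-\xi)-\phi(u)+\xi\phi'(u)|\le C_\phi|\xi|\min(1,|\xi|)$. □

**Lemma A.3.** *Let $a,b\ge0$ be $C^1$ functions with $a(u_1)b'(u_2)\le a'(u_1)b(u_2)$ for all $u_1\le u_2$. Then (8) holds.*

*Proof.* Fix $u_1\le u_2$. We may assume $a(u_1)b(u_2)>0$. Let $c=a'(u_1)/a(u_1)$ and $\tilde c=b'(u_2)/b(u_2)$. On $[u_1,u_2]$ the hypothesis gives $b'\le cb$ and $a'\ge\tilde ca$. So $e^{-cu}b$ is nonincreasing and $e^{-\tilde cu}a$ is nondecreasing, and both $a$ and $b$ are positive on the interval. The hypothesis with equal arguments now gives $(b/a)'\le0$ there. □

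For a tuple $g=(g_1,\dots,g_d)$ of positive bounded continuous functions and $z\in\mathbb R^d$, let

$$\mu^g_z(dq)\ \propto\ \prod_k g_k(q_k-z_k)\,\mu(dq).$$

Call $\mu$ *$g$-stable* if $W_1(\mu_z^g,\mu_{\tilde z}^g)\le\|z-\tilde z\|$ for all $z,\tilde z$.

**Lemma A.4 (Replacement).** *Fix a prior $\mu$, an index $i$, the functions $g_k$ for $k\ne i$, and $t>0$. If $\mu$ is $g$-stable with $g_i=\rho_m$ for every $m\ge2$, then it is $g$-stable with $g_i=\varphi_t$.*

*Proof.* Fix $z,\tilde z$ and put $\delta=\|z-\tilde z\|$. Define the probability measures

$$\eta(dq)\propto\prod_{k\ne i}g_k(q_k-z_k)\,\mu(dq),\qquad \eta_{m,\zeta}(dq)\propto\rho_m(q_i-\zeta)\,\eta(dq).$$

Let $\nu$ be the $i$-th marginal of $\eta$. Let $\Gamma(u)=\varphi_t(u-z_i)$, and let $\alpha$ be the probability measure proportional to $\Gamma\nu$. A tilde denotes the same objects built from $\tilde z$. By hypothesis,

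$$W_1(\eta_{m,\zeta},\tilde\eta_{m,\tilde\zeta})\le\max(\delta,|\zeta-\tilde\zeta|).\tag{12}$$

*Step 1: an inequality between $\nu$ and $\tilde\nu$.* Take $Q\sim\eta$ independent of $\xi_m$, and let $Z_m=Q_i-\xi_m$. The conditional law of $Q$ given $Z_m=\zeta$ is $\eta_{m,\zeta}$. Define

$$A_m(\zeta)=\sigma_m^{-2}\Big(\zeta-\int q_i\,\eta_{m,\zeta}(dq)\Big),$$

which is finite because $|u|\rho_m(u)$ is bounded. If $\tilde\zeta\ge\zeta+\delta$, then by (12) the two means of $q_i$ differ by at most $\tilde\zeta-\zeta$. Hence $A_m(\zeta)\le\tilde A_m(\tilde\zeta)$.

Let $\phi,\psi\in C_c^\infty(\mathbb R)$ be nonnegative, with $\min\operatorname{supp}\psi\ge\max\operatorname{supp}\phi+\delta$. Multiply the last inequality by $\phi(\zeta)\psi(\tilde\zeta)$ and integrate against the product of the laws of $Z_m$ and $\tilde Z_m$:

$$\mathbb E[\phi(Z_m)A_m(Z_m)]\ \mathbb E[\psi(\tilde Z_m)]\le\mathbb E[\phi(Z_m)]\ \mathbb E[\psi(\tilde Z_m)\tilde A_m(\tilde Z_m)].$$

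We have $\mathbb E[\phi(Z_m)A_m(Z_m)]=-\sigma_m^{-2}\mathbb E[\xi_m\phi(Q_i-\xi_m)]$, and likewise with tildes. So (11) and $\sigma_m\to0$ yield

$$\int\phi'\,d\nu\int\psi\,d\tilde\nu\le\int\phi\,d\nu\int\psi'\,d\tilde\nu.\tag{13}$$

*Step 2: coupling coordinate $i$.* Let $\chi$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Put $\delta_\varepsilon=\delta+2\varepsilon$ and

$$a(u)=\int\chi(u-x)\,\nu(dx),\qquad b(u)=\int\chi(u+\delta_\varepsilon-x)\,\tilde\nu(dx).$$

For $u_1\le u_2$, the functions $\phi=\chi(u_1-\cdot)$ and $\psi=\chi(u_2+\delta_\varepsilon-\cdot)$ are admissible in (13). This gives $-a'(u_1)b(u_2)\le-a(u_1)b'(u_2)$. By Lemma A.3, $a$ and $b$ satisfy (8).

Since $\tilde z_i-\delta_\varepsilon\le z_i$, the ratio $\tilde\Gamma(u+\delta_\varepsilon)/\Gamma(u)$ is nonincreasing. Hence (8) also holds for the densities proportional to $a\,\Gamma$ and $b\,\tilde\Gamma(\cdot+\delta_\varepsilon)$, and the second is stochastically smaller than the first.

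As $\varepsilon\to0$, these two distributions converge weakly to $\alpha$ and to $\tilde\alpha$ shifted left by $\delta$. Stochastic order is preserved by weak limits. The same argument applies with $z$ and $\tilde z$ exchanged. The quantile coupling $X\sim\alpha$, $\tilde X\sim\tilde\alpha$ therefore satisfies $|X-\tilde X|\le\delta$ almost surely.

*Step 3: coupling all coordinates.* Let $\alpha_m$ be the probability measure proportional to $\Gamma\cdot\mathrm{Law}(Z_m)$. We have $\mathrm{Law}(Z_m)\to\nu$ weakly, and both $\Gamma(u)$ and $|u|\Gamma(u)$ are bounded and continuous. So $W_1(\alpha_m,\alpha)\to0$, and likewise with tildes. Gluing with the coupling from Step 2 gives $X_m\sim\alpha_m$ and $\tilde X_m\sim\tilde\alpha_m$ such that

$$\mathbb E\max(\delta,|X_m-\tilde X_m|)\le\delta+W_1(\alpha_m,\alpha)+W_1(\tilde\alpha_m,\tilde\alpha)=\delta+o(1).$$

By (12) and convexity of $W_1$, the mixtures $\int\eta_{m,\zeta}\,\alpha_m(d\zeta)$ and $\int\tilde\eta_{m,\zeta}\,\tilde\alpha_m(d\zeta)$ are within distance $\delta+o(1)$.

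The first mixture is proportional to $\mathbb E[\Gamma(q_i-\xi_m)]\,\eta(dq)$. By dominated convergence it tends weakly to $\mu_z^g$ with $g_i=\varphi_t$. The second tends to $\mu_{\tilde z}^g$. Lower semicontinuity of $W_1$ completes the proof. □

**Lemma A.5.** *If $\mu$ is $(\varphi_t,\dots,\varphi_t)$-stable and $e^{-U_t}$ is the density of $\mu*\mathcal N(0,tI)$, then $\nabla^2U_t$ is diagonally dominant everywhere.*

*Proof.* Differentiating the convolution shows that the mean of $\mu_z^g$ is $z-t\nabla U_t(z)$. By stability this smooth map is 1-Lipschitz, so its Jacobian has absolute row sums at most one. With $H=\nabla^2U_t(z)$, it follows that $1-tH_{ii}+t\sum_{k\ne i}|H_{ik}|\le1$. That is, $\Delta_i(H)\ge0$. □

*Proof of Theorem 4.3, (d) ⇒ (a).* We first show that, for every list of pairs $x_1,\dots,x_n$,

$$W_1(\Pi_y,\Pi_{\tilde y})\le\|y-\tilde y\|\qquad\text{for all }y,\tilde y.\tag{14}$$

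Fix $y$, a sign vector $v\in\{-1,1\}^n$ and $\tau>0$. Choose distinct states $s_{+1}$ and $s_{-1}$, and take $r_j=y_j$ and $s'_j=s_{v_j}$. Let $\tilde q$ equal $\pm\tau/\gamma$ on all actions at $s_{\pm1}$, and zero elsewhere. Then $Y(0)=y$ and $Y(\tilde q)=y+\tau v$. Condition (d) gives $W_1(\Pi_y,\Pi_{y+\tau v})\le\tau/\gamma$, and letting $\gamma\to1$ gives the bound $\tau$.

Any difference $\tilde y-y$ can be written as $\sum_l\tau_lv^{(l)}$, with sign vectors $v^{(l)}$, $\tau_l\ge0$ and $\sum_l\tau_l=\|\tilde y-y\|$. The triangle inequality proves (14).

*The prior.* Up to a constant, $\rho_{m_k}(q_k-z_k)$ is the likelihood of $2m_k$ transitions from pair $k$. Half of them have target $z_k-c_{m_k}-u_1^*$ and half have target $z_k-c_{m_k}-u_2^*$. By (14), $\mu$ is $(\rho_{m_1},\dots,\rho_{m_d})$-stable for all $m_1,\dots,m_d\ge2$.

Fix $t>0$ and apply Lemma A.4 for $i=1,\dots,d$ in turn. After step $i$, the prior is $(\varphi_t,\dots,\varphi_t,\rho_{m_{i+1}},\dots,\rho_{m_d})$-stable for all remaining indices. After step $d$, Lemma A.5 shows that $\nabla^2U_t$ is diagonally dominant. Since $\mu*\mathcal N(0,tI)\to\mu$ weakly as $t\to0$, the prior $\mu$ is diagonally dominant.

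*The likelihood.* As $\mu$ is not a point mass, the marginal of some coordinate $i$ is not a point mass. This marginal is log-concave. It therefore has a density $e^{-V}$, with $V$ finite and convex on the nonempty interior $I$ of its support.

For $M\in\mathbb N$ and $c\in\mathbb R$, let $\mu_{M,c}(dq)\propto f(q_i-c)^M\mu(dq)$. A posterior under this prior is a posterior under $\mu$ with $M$ further targets held at $c$. So $\mu_{M,c}$ also satisfies (14). By the preceding argument it is diagonally dominant, and its $i$-th marginal is log-concave.

Thus the continuous function $V+M\ell(\cdot-c)$ is convex on $I$. Dividing by $M$ and letting $M\to\infty$ shows that $\ell$ is convex on $I-c$. Since $c$ is arbitrary, $\ell$ is locally convex, and hence convex on $\mathbb R$. □

**Remark A.6 (Deterministic rewards).** The proof uses (14) only to show that $\mu_{M,c}$, for $M\ge0$, is $(\rho_{m_1},\dots,\rho_{m_d})$-stable. For this it suffices to compare $z$ with $z+\tau v$, where $v\in\{-1,1\}^d$.

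Suppose there are five distinct states $s_0$, $s_{\pm1,1}$ and $s_{\pm1,2}$. Give pair $k$ the single reward $R_k=z_k-c_{m_k}$, and $m_k$ transitions to each of $s_{v_k,1}$ and $s_{v_k,2}$. Give pair $i$ a further $M$ transitions to $s_0$. Let $q^\tau$ equal $(\pm\tau-u_l^*)/\gamma$ at $s_{\pm1,l}$, equal $(c-R_i)/\gamma$ at $s_0$, and vanish elsewhere. Then $\mathcal B\delta_{q^0}$ and $\mathcal B\delta_{q^\tau}$ are the two measures to be compared, and $\|q^\tau-q^0\|=\tau/\gamma$. Condition (d) for these data sets, with $\gamma\to1$, gives the required stability.

### A.3 Remaining Results

*Proof of Proposition 4.4.* (1) If $\mu$ is diagonally dominant, apply (a) ⇒ (b) with $f=\varphi_t$ and one transition per pair, and then Lemma A.5. The converse holds because $\mu*\mathcal N(0,tI)\to\mu$ weakly.

(2) One direction is immediate from the definition. For the other, part 1 shows that each $e^{-U_t}$ is $i$-dominant for all $i$. Since $e^{-U}$ is continuous and integrable, $e^{-U_t}\to e^{-U}$ pointwise. So $e^{-U}$ is $i$-dominant, and the Hessian criterion following (9) applies.

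(3) Suppose first that the convex functions are smooth. Then $\nabla^2U$ is a nonnegative combination of the diagonally dominant matrices $e_ie_i^\top$ and $(e_i\pm e_k)(e_i\pm e_k)^\top$, and so is diagonally dominant. In general, convolve each function with a symmetric, compactly supported mollifier. The resulting potentials converge pointwise to $U$, and are at least $U$ by Jensen's inequality. Dominated convergence gives weak convergence of the normalized densities. □

*Proof of Theorem 4.5.* Let $V(q,z)=U(q)+\sum_j\ell(q_{x_j}-z_j/\kappa)$, and write $\ell_j''$ for $\ell''(q_{x_j}-z_j/\kappa)$. For $i\le d$, the full Hessian in $(q,z)$ satisfies

$$\Delta_i(\nabla^2V)\ge\lambda_i+\sum_{j:\,x_j=i}\big(\ell_j''-|\ell_j''|/\kappa\big).$$

If $n_i>0$, then by (6) each summand is at least $-\lambda_i/n_i$. If $n_i=0$, then (6) says $\lambda_i\ge0$. In both cases the margin is nonnegative.

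So $e^{-V}$ is $i$-dominant for all $i\le d$. The $q$-block of the Hessian is diagonally dominant, so $e^{-V}$ is log-concave in $q$. It is integrable in $q$ because $f$ is bounded. Let $\Phi_0$ be the map from Lemma A.1, and set $\Phi(y)=\Phi_0(\kappa y)$. The coupling used for (b) ⇒ (c) gives the rate $\gamma\kappa$. □

*Proof of Theorem 4.6.* Let $\Psi_1,\Psi_2,\dots$ be independent copies of the $\beta$-Lipschitz map $\Phi\circ Y$. In both cases $\Psi_1(0)$ has a log-concave law, and so has all moments. Put $X_k=\Psi_1\circ\dots\circ\Psi_k$. Then

$$\|X_{k+1}(0)-X_k(0)\|\le\beta^k\|\Psi_{k+1}(0)\|.$$

Hence $X_k(0)$ converges almost surely, and in $L^p$ for all $p<\infty$, to a limit $X$. Let $P^*$ be its law.

For $Q\sim P$ independent of the maps, $X_k(Q)$ has law $\mathcal B^kP$, and $\|X_k(Q)-X_k(0)\|\le\beta^k\|Q\|$. So $X_k(Q)\to X$ almost surely, and $\mathcal B^kP\to P^*$ weakly.

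By dominated convergence in (2), $y\mapsto\Pi_y$ is continuous in total variation. Therefore

$$\|\mathcal B^{k+1}P-\mathcal BP^*\|_{TV}\le\mathbb E\,\big\|\Pi_{Y(X_k(Q))}-\Pi_{Y(X)}\big\|_{TV}\to0.$$

Comparing the two limits gives $\mathcal BP^*=P^*$ and convergence in total variation. Taking $P$ to be any fixed point proves uniqueness. The $W_p$ bound follows by iterating the contraction. □

*Proof of Theorem 5.1.* If $\mu$ is a point mass, take $J=\emptyset$. Otherwise $\mu$ is diagonally dominant by Theorem 4.3, and hence log-concave. Its support is then convex, and $\mu$ has a density on the affine hull $L$ of the support. A locally Lipschitz image of $\mathbb R^k$ has Hausdorff dimension at most $k$, so $\dim L\le k$.

Let $L_0$ be the linear space parallel to $L$. Call a set $J$ of pairs a *basis* if $v\mapsto v_J$ is a bijection from $L_0$ to $\mathbb R^J$. Bases exist and have $\dim L$ elements.

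Fix a basis $J$, and apply (a) ⇒ (b) with likelihood $\varphi_t$ and one transition from each pair in $J$. Let $q$ lie in the support of $\mu$. The posterior for targets $q_J$ gives the set $\{x:|x_J-q_J|_2>2\varepsilon\}$ mass at most

$$e^{-3\varepsilon^2/(2t)}\big/\mu\{x:|x_J-q_J|_2\le\varepsilon\},$$

where $|\cdot|_2$ is the Euclidean norm. On $L$, the point $x$ is a continuous function of $x_J$. So this posterior tends weakly to $\delta_q$ as $t\to0$.

By (b) and lower semicontinuity, $\|q-\tilde q\|\le\|q_J-\tilde q_J\|$ for all $q,\tilde q$ in the support. The support has nonempty interior in $L$, so

$$\|v\|\le\|v_J\|\qquad\text{for all }v\in L_0\text{ and every basis }J.\tag{15}$$

Now let $i\notin J$, and write $v_i=\sum_{j\in J}b_jv_j$ on $L_0$. By (15), $\sum_j|b_j|\le1$. If $b_j\ne0$, then $J'=(J\setminus\{j\})\cup\{i\}$ is also a basis. Applying (15) for $J'$ to the vector with $v_J=e_j$ gives $1\le|b_j|$. So either all $b_j$ vanish, or one equals $\pm1$ and the others vanish. Since $Q_\theta\in L$ almost surely, this proves the claim for $i\notin J$. For $i\in J$ it holds with $j=i$ and $c_i=0$. □
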